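# On the Best Possible Convergence Factors of One-Step and Two-Step Iteration Methods for Block Complementarity Problems with Diagonally Stable Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a complementarity problem with a given system matrix $A$ and a monotone diagonal nonlinearity can be solved by deterministic methods that visit its constraints in a prescribed order. The matrix may be any diagonally stable matrix, in particular any $H_+$-matrix or positive definite matrix. Computation between visits is unrestricted, and the worst case is taken over block problems, whose unknowns are vectors of arbitrary dimension in convex cones. For every such $A$ and every sequence of visits, the smallest worst-case error is given exactly by a semidefinite program. An explicit modulus-based method comes arbitrarily close to this value, and its error bound also holds for the usual scalar problem. For symmetric $A$, the best factor of a forward sweep followed by a backward sweep is obtained in closed form, and two forward sweeps are never worse. For nonsymmetric $H_+$-matrices they can be arbitrarily worse. On a square grid with $n$ nodes and a matrix spectrally equivalent to the Laplacian, sweeps in the best ordering need $\Theta(n^{5/4})$ visits per digit of accuracy, whereas a recursive order needs $O(n\log^{5/2}n)$.

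**AMS subject classifications:** 90C33, 65F10, 65K15, 90C60

**Key words:** Nonlinear complementarity problems, two-step methods, modulus-based methods, $H_+$-matrix, diagonal stability, optimal convergence factor.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, and let $f$ be a diagonal mapping whose components $f_i(z_i)$ are continuous and nondecreasing. We look for a vector $z$ satisfying

$$z\ge0,\qquad w:=Az+q+f(z)\ge0,\qquad z^Tw=0.\tag{1.1}$$

Discretized obstacle, contact and free boundary problems have this form [1, 2].

Most iteration methods for (1.1) alternate linear algebra with sweeps through the $n$ complementarity conditions. Projected SOR [3] and Bai's modulus-based matrix splitting method [4] are of this type. Zhang [5] combined two splittings, typically a forward and a backward one, into a two-step method. These modulus-based methods were carried over to nonlinear $f$ in [6, 7]. Li, Wang and Yin [8] proved that the two-step method converges for $H_+$-matrices when the splittings are $H$-compatible, $f'$ is bounded and the parameter matrix is large enough. They chose the relaxation parameters by experiment and observed that the second step more than halves the iteration count. Many further variants are reviewed in [9]. Two questions lie behind this work. How fast can the best scheme be on a given matrix? Is it useful in itself to reverse the direction of the sweep?

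Much is known about individual schemes. Young [10] optimized SOR for consistently ordered linear systems. Sharp factors for subspace correction methods were found in [11] for linear systems and in [12] for composite quadratic problems. Accelerated sweeps were analyzed in [13, 14], and slow examples for particular symmetrized sweeps were given in [15]. Bounds that apply to all methods go back to Nemirovsky and Yudin [16]. They include bounds for finite sums with proximal oracles [17] and exact results for smooth minimization [18] and fixed-point problems [19]. These concern problem classes described by a few scalar constants. To our knowledge, no exact result was available for each individual matrix and each order of visits.

In this paper we prove such a result. For $d\in\mathbb R^n$ put

$$H(d):=\tfrac12\big(\operatorname{diag}(d)A+A^T\operatorname{diag}(d)\big).$$

The matrix $A$ is *diagonally stable* if $H(d)$ is positive definite for some $d>0$; see [20]. We show that a visit to the $i$th constraint is worth exactly the right to increase $d_i$ as long as $H(d)$ stays positive semidefinite. The best error reduction of any method is the inverse square root of the largest growth of $H(d)$ obtainable in this way (Theorem 3.2). For symmetric $A$, it follows that the best factor for $k$ forward–backward iterations, in the energy norm, is exactly

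$$\left(\frac{1-\sin\theta}{1+\sin\theta}\right)^k .$$

Here $\theta$ is the smallest angle, in the energy inner product and over all $j$, between the span of the first $j$ coordinate vectors and the span of the others (Theorem 3.4).

The upper bounds hold for (1.1) and for its block version, without any bound on $f'$. The lower bounds concern deterministic methods with a prescribed order, and they use block problems of large block size. They therefore limit every convergence estimate that is independent of the block size, but they do not exclude better estimates for scalar unknowns. We count visits, and the arithmetic cost is discussed separately in Remark 2.2.

Section 2 describes the class of methods and the new iteration. Section 3 contains the convergence and optimality theorems. Three examples are worked out in Section 4, and Section 5 concludes the paper.

## 2. Iteration methods along a sequence of visits

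Throughout, $A$ is diagonally stable, $e_i$ is the $i$th unit vector, $\mathbf 1$ is the vector of ones, and $\succeq$ and $\succ$ denote the semidefinite and definite orders. Elements of $\mathbb R^m$ are written as rows.

Let $K_i\subset\mathbb R^m$ be closed convex cones with dual cones $K_i^*$, let $f_i:\mathbb R^m\to\mathbb R^m$ be continuous and monotone, and let $q\in\mathbb R^{n\times m}$. The block version of (1.1) asks for $z\in\mathbb R^{n\times m}$ whose rows satisfy

$$z_i\in K_i,\qquad w_i:=(Az+q)_i+f_i(z_i)\in K_i^*,\qquad\langle z_i,w_i\rangle=0,\qquad i=1,\dots,n.\tag{2.1}$$

Problem (1.1) is the case $m=1$, $K_i=\mathbb R_+$. If $H(d)\succ0$, multiplying $w_i$ by $d_i$ turns (2.1) into a strongly monotone variational inequality. Hence (2.1) has a unique solution $z^*$; see [2, Section 2.3]. For $H\succ0$ we write $\|z\|_H^2=\operatorname{tr}(z^THz)$.

For $s\in\mathbb R^m$ and $\omega>0$, let $J_i(s,\omega)$ be the unique $\zeta$ with

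$$\zeta\in K_i,\qquad\eta:=\omega(\zeta-s)+f_i(\zeta)\in K_i^*,\qquad\langle\zeta,\eta\rangle=0,\tag{2.2}$$

and let $J_i(s,\infty)$ be the projection of $s$ onto $K_i$. If $f_i=0$, then $J_i(s,\omega)$ is this projection for every $\omega$. If also $K_i=\mathbb R_+$, then (2.2) is the modulus substitution $\zeta=|x|+x$, $\eta=\omega(|x|-x)$ with $x=s/2$.

**Definition 2.1.** Let $\pi=(i_1,\dots,i_N)$ be a sequence of indices. A *method along $\pi$* is a deterministic rule that is given $A$, $q$, $f$ and a starting point $y^{(0)}$. At its $k$th *visit*, it chooses $s_k\in\mathbb R^m$ and $\omega_k\in(0,\infty]$ from these data and the earlier answers, and receives $J_{i_k}(s_k,\omega_k)$. It has no other access to the cones. After $N$ visits it returns some $y\in\mathbb R^{n\times m}$.

One-step and two-step iterations repeat, respectively, the sequences

$$\pi_1=(1,\dots,n),\qquad\pi_2=(1,\dots,n,n,\dots,1).$$

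Projected SOR and SSOR are such methods, with or without momentum, extrapolation or linear preconditioning. So is the method of [8], whose half-steps have the form

$$(\Omega+M_l)x^{\rm new}=(M_l-A)x+(\Omega-A)|x|-q-f(|x|+x),\qquad l=1,2.$$

Indeed, with $|x|_i:=2J_i(x_i,\infty)-x_i$, each half-step visits every index once.

**Definition 2.2.** A *staircase along $\pi$* is a sequence of vectors

$$d^{(k)}=d^{(k-1)}+\lambda_ke_{i_k},\qquad\lambda_k\ge0,\qquad k=1,\dots,N,$$

such that the matrices $H_k:=H(d^{(k)})$ satisfy $H_0\succ0$ and $H_k\succeq0$. It is *strict* if all $H_k\succ0$.

Every strict staircase defines an iteration.

**Algorithm 2.1.** The staircase modulus-based method.

1. For $k=1,\dots,N$, set $i=i_k$ and $a=A^Te_i$, and compute
$$\omega_k=\left(\frac{a^TH_k^{-1}a}{e_i^TH_k^{-1}e_i}\right)^{1/2},\qquad v_k=\frac{\lambda_k}{2}H_k^{-1}(\omega_ke_i+a).\tag{2.3}$$
2. For $k=1,\dots,N$, set $i=i_k$ and $y=y^{(k-1)}$, and compute
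$$\xi_k=J_i\Big(y_i-\frac1{\omega_k}(Ay+q)_i,\ \omega_k\Big)-y_i,\qquad y^{(k)}=y+v_k\xi_k.\tag{2.4}$$
3. If $y^{(N)}$ is accurate enough, stop. Otherwise repeat Step 2 with $y^{(N)}$ as the starting point.

Step 2 is a projected relaxation step in which the correction is applied along $v_k$ instead of $e_i$. The coefficients do not depend on $q$, $f$ or the cones.

**Remark 2.1.** Consider one forward sweep from $y=y^{(0)}$. Let $V=(v_1,\dots,v_n)$, let $\zeta$ collect the $n$ local solutions, and let the subscript $L$ denote the strictly lower triangular part. Then $\zeta-y=(I+V_L)\xi$, and $\zeta$ solves the complementarity problem for

$$\eta=\Omega(\zeta-y)+Ay+q+f(\zeta),\qquad\Omega=\big(\operatorname{diag}(\omega_k)+(AV)_L\big)(I+V_L)^{-1}.$$

Thus a sweep is a splitting step with a *triangular* parameter matrix, followed by a linear correction. Linear corrections after a sweep also occur in the Gaussian back substitution of He, Tao and Yuan [21].

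**Remark 2.2.** For $m=1$, a sweep requires $n$ scalar problems (2.2) and $O(n^2)$ further operations. Given the staircase, its coefficients are computed once in $O(n^3)$ operations by rank-two updates of $H_k^{-1}$.

If $A$ has bandwidth $b\ge1$, a sweep costs only $O(nb)$ operations. To see this, write $H_0=F^TF$ and $H_n=G^TG$, with $F$ lower and $G$ upper triangular, both banded. The matrix $H_i$ agrees with $H_0$ in the rows $j>i+b$ and with $H_n$ in the rows $j<i-b$, and $H_iv_i$ vanishes in all these rows. Hence $(Fv_i)_j=0$ for $j>i+b$ and $(Gv_i)_j=0$ for $j<i-b$. It therefore suffices to update the entries $i-b,\dots,i+b$ at visit $i$, and to obtain the next entry from $(F(y^{(i)}-y^{(0)}))_{i+b+1}=0$. Finally, $y^{(n)}=\zeta-\xi+(V-V_L)\xi$ follows by one back substitution, because $G(V-V_L)$ is banded.

## 3. Convergence and optimality theorems

For $H(d)\succ0$, let $E(\pi,d)$ be the infimum of the numbers $c$ for which some method along $\pi$ guarantees

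$$\|y-z^*\|_{H(d)}\le c\,\|y^{(0)}-z^*\|_{H(d)}$$

for all $m$, all problems (2.1) with the matrix $A$, and all $y^{(0)}$. Further, put

$$\tau(\pi,d):=\sup\{t:\ H_N\succeq tH_0\text{ for some staircase along }\pi\text{ with }d^{(0)}=d\}.\tag{3.1}$$

This is a semidefinite program in $\lambda_1,\dots,\lambda_N,t$, and $1\le\tau\le\infty$. We first analyze Algorithm 2.1.

**Theorem 3.1.** *For every strict staircase, every problem (2.1) and every starting point, the iterates (2.4) satisfy*

$$\|y^{(k)}-z^*\|_{H_k}\le\|y^{(k-1)}-z^*\|_{H_{k-1}},\qquad k=1,\dots,N.$$

*Proof.* We omit the index $k$ from $i,\lambda,\omega,v,\xi$. If $\lambda=0$, nothing changes, so let $\lambda>0$. Put $\delta=y^{(k-1)}-z^*$, and let $\zeta,\eta$ be the solution of (2.2) at this visit. Then

$$\zeta-z_i^*=\delta_i+\xi,\qquad\eta-w_i^*=(A\delta)_i+\omega\xi+f_i(\zeta)-f_i(z_i^*).$$

Complementarity gives $\langle\zeta-z_i^*,\eta-w_i^*\rangle=-\langle\zeta,w_i^*\rangle-\langle z_i^*,\eta\rangle\le0$. Since $f_i$ is monotone,

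$$\langle\delta_i+\xi,\ (A\delta)_i+\omega\xi\rangle\le0.\tag{3.2}$$

We have $H_k=H_{k-1}+\frac\lambda2(e_ia^T+ae_i^T)$ and $2H_kv=\lambda(\omega e_i+a)$. Expanding the square yields

$$\|\delta+v\xi\|_{H_k}^2=\|\delta\|_{H_{k-1}}^2+\lambda\langle\delta_i+\xi,\,(A\delta)_i+\omega\xi\rangle+(v^TH_kv-\lambda\omega)\|\xi\|^2.\tag{3.3}$$

The choice of $\omega$ means that $(\omega e_i-a)^TH_k^{-1}(\omega e_i+a)=0$. With $\nu=e_i^Tv$, this says that $a^Tv=\omega\nu$. Consequently

$$v^TH_kv=\lambda\omega\nu,\qquad0\le v^TH_{k-1}v=\lambda\omega\nu(1-\nu).$$

Thus $\nu\le1$, and the last term of (3.3) is nonpositive. The assertion now follows from (3.2). ∎

The next theorem, our main result, shows that no method has a better guarantee.

**Theorem 3.2.** *Let $H(d)\succ0$, and let $\pi$ be any sequence of $N$ indices. Then*

$$E(\pi,d)=\tau(\pi,d)^{-1/2},$$

*and Algorithm 2.1 achieves every factor larger than this value. If $\tau<\infty$, then for each method along $\pi$ there are a problem with $f=0$, polyhedral cones and $m=(n+1)(N+1)$, and a starting point, for which its error ratio is at least $\tau^{-1/2}$.*

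*Proof.* Take a staircase with $H_N\succeq tH_0$ and $t>0$. For $0<\varepsilon<1$, the vectors $(1-\varepsilon)d^{(k)}+\varepsilon d$ form a strict staircase whose last matrix is $\succeq(1-\varepsilon)tH_0$. By Theorem 3.1, Algorithm 2.1 achieves the factor $((1-\varepsilon)t)^{-1/2}$. This proves the upper bound. For the lower bound, assume that $\tau<\infty$.

*Step 1: the dual program.* Since $\tau\ge1$, the condition $H_N\succeq0$ may be omitted from (3.1). The remaining constraints are

$$\lambda_l\ge0,\qquad H_k\succeq0\quad(1\le k<N),\qquad H_N-tH_0\succeq0.$$

They hold strictly for $t=0$ and small positive $\lambda_l$. With multipliers $X_1,\dots,X_N\succeq0$ for the matrix constraints, the Lagrangian is

$$t\big(1-\operatorname{tr}(H_0X_N)\big)+\sum_{k=1}^N\operatorname{tr}(H_0X_k)+\sum_{l=1}^N\lambda_l\sum_{k\ge l}(AX_k)_{i_li_l}.$$

A strictly feasible semidefinite program with finite value has no duality gap, and its dual optimum is attained [22]. Hence there are $X_k\succeq0$ with

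$$\operatorname{tr}(H_0X_N)=1,\qquad\sum_{k=1}^N\operatorname{tr}(H_0X_k)=\tau,\qquad\sum_{k\ge l}(AX_k)_{i_li_l}\le0\quad(1\le l\le N).\tag{3.4}$$

*Step 2: a family of problems.* Fix a unit row vector $u\in\mathbb R^m$, and define

$$c_i=-\sum_{k=1}^N(AX_k)_{ii},\qquad q=(c-A\mathbf 1)u,\qquad y^{(0)}=\mathbf 1u,\qquad f=0.$$

Let $U_1,\dots,U_N\in\mathbb R^{n\times m}$ be matrices whose rows, together with $u$, are orthonormal. Put

$$Z^{(l)}=\mathbf 1u+\sum_{k<l}X_k^{1/2}U_k,\qquad l=1,\dots,N+1.$$

Let $K_i$ be the cone generated by the rows $Z_i^{(l)}$ for which $i_l=i$ or $l=N+1$.

We claim that $z^*=Z^{(N+1)}$ is the solution. Indeed,

$$w^*=Az^*+q=cu+\sum_{k=1}^NAX_k^{1/2}U_k,$$

so that

$$\langle w_i^*,Z_i^{(l)}\rangle=c_i+\sum_{k<l}(AX_k)_{ii}=-\sum_{k\ge l}(AX_k)_{ii}.$$

This is zero for $l=N+1$, and by (3.4) it is nonnegative when $i_l=i$. Thus $w_i^*\in K_i^*$ and $\langle w_i^*,z_i^*\rangle=0$.

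*Step 3: the choice of the $U_k$.* Run the given method with the data $q$, $f$, $y^{(0)}$, which do not depend on the $U_k$. Suppose that $U_1,\dots,U_{k-1}$ have been fixed when it submits $s_k$, and put $i=i_k$. Answer with the projection of $s_k$ onto

$$K^{(k)}:=\operatorname{cone}\{Z_i^{(l)}:\ l\le k,\ i_l=i\},$$

which is already determined. Then choose the rows of $U_k$ orthogonal to $u$, to the rows of $U_1,\dots,U_{k-1}$, and to $s_1,\dots,s_k$. For $k=N$, first let the method return $y$, and choose $U_N$ orthogonal to the rows of $y$ as well. The dimension $m=1+nN+N+n$ suffices for these choices.

We must check that the answers are correct for the cones $K_i$ finally obtained. Let $P$ be the orthogonal projector onto the orthogonal complement of the rows of $U_k,\dots,U_N$. It fixes $s_k$ and maps $Z_i^{(l)}$ to $Z_i^{(\min(l,k))}$. Since $i_k=i$, it maps $K_i$ onto $K^{(k)}\subset K_i$. Moreover, $\|P(x)-s_k\|\le\|x-s_k\|$ for all $x$. The point of $K_i$ nearest to $s_k$ therefore lies in $K^{(k)}$, and it is the answer that was given.

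*Step 4: the error.* By construction $(z^*-y)U_N^T=X_N^{1/2}$. Hence (3.4) gives

$$\|y-z^*\|_{H_0}^2\ge\operatorname{tr}(H_0X_N)=1,\qquad\|y^{(0)}-z^*\|_{H_0}^2=\sum_{k=1}^N\operatorname{tr}(H_0X_k)=\tau.$$

This proves the lower bound. ∎

**Remark 3.1.** Choosing hidden directions orthogonal to past queries is the resisting oracle technique of [16]. Semidefinite duality is used to find worst cases in performance estimation [23], and the exactness of diagonal scalings in high dimension has a counterpart in robust control [24]. The new ingredients here are the staircase, the update (2.3)–(2.4) and the cones of Step 2.

**Remark 3.2.** Consecutive steps of a staircase in the same coordinate can be merged. Hence $E(\pi,d)$ does not change if each visit may consist of any fixed number of calls of $J_i$.

Now let $\pi^k$ denote $\pi$ repeated $k$ times, and define

$$R(\pi):=\inf_{H(d)\succ0}E(\pi,d).$$

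The following theorem identifies $R(\pi)$ as the best asymptotic factor per repetition. In particular, a stationary iteration comes arbitrarily close to it, and memory of earlier repetitions does not improve it.

**Theorem 3.3.** *If $H(d)\succ0$, then $E(\pi^k,d)\ge R(\pi)^k$ for all $k\ge1$, and*

$$\lim_{k\to\infty}E(\pi^k,d)^{1/k}=R(\pi).$$

*Proof.* Take a staircase along $\pi^k$ that starts at $d$ and satisfies $H_{kN}\succeq\mu^kH_0$ with $\mu>0$. The vectors

$$\bar d^{(j)}=\sum_{l=0}^{k-1}\mu^{-l}d^{(lN+j)},\qquad j=0,\dots,N,$$

form a staircase along $\pi$, and

$$H(\bar d^{(N)})-\mu H(\bar d^{(0)})=\mu^{1-k}(H_{kN}-\mu^kH_0)\succeq0.$$

By Theorem 3.2, $R(\pi)\le\mu^{-1/2}$. Letting $\mu^k$ tend to $\tau(\pi^k,d)$ gives the first assertion.

If $H(d')\succ0$, restarting a method gives $E(\pi^k,d')\le E(\pi,d')^k$. The norms of $H(d)$ and $H(d')$ are equivalent with constants independent of $m$. Thus $E(\pi^k,d)\le C\,E(\pi,d')^k$ with $C$ independent of $k$. Taking $k$th roots and the infimum over $d'$ gives the limit. ∎

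Write $R_1=R(\pi_1)$ and $R_2=R(\pi_2)$. Since a method may ignore visits, $R_2\le R_1$. For $0\le\gamma<1$ put

$$\sigma(\gamma):=\frac{\gamma}{1+\sqrt{1-\gamma^2}},\qquad\text{so that}\qquad\gamma=\frac{2\sigma}{1+\sigma^2},\qquad\sigma^2=\frac{1-\sqrt{1-\gamma^2}}{1+\sqrt{1-\gamma^2}}.$$

A symmetric matrix is diagonally stable exactly when it is positive definite, and then $H(\mathbf 1)=A$. In this case, partition $A$ after its $j$th row and column into blocks $A_{11},A_{12},A_{21},A_{22}$, and set

$$\gamma_j=\big\|A_{11}^{-1/2}A_{12}A_{22}^{-1/2}\big\|_2,\qquad\gamma=\max_{1\le j<n}\gamma_j.$$

Thus $\gamma=\cos\theta$ for the angle $\theta$ of Section 1.

**Theorem 3.4.** *Let $A$ be symmetric positive definite and $n\ge2$. Then*

$$E(\pi_2^k,\mathbf 1)=\sigma(\gamma)^{2k},\qquad E(\pi_1^k,\mathbf 1)\le\sigma(\gamma)^k\qquad(k\ge1),$$

*and*

$$R_1^2\le R_2=\frac{1-\sqrt{1-\gamma^2}}{1+\sqrt{1-\gamma^2}}\le R_1.$$

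*Proof.* Let $\sigma(\gamma)<\sigma<1$. Starting from $\mathbf 1$, multiply each weight by $\sigma^{-2}$ whenever it is visited. At every stage of a forward or backward sweep, the weights are either constant or take two values, with ratio $\sigma^{\pm2}$, on the two sides of a partition. In the second case $H(d)$ is diagonally congruent to

$$\begin{pmatrix}A_{11}&\kappa A_{12}\\ \kappa A_{21}&A_{22}\end{pmatrix},\qquad\kappa=\frac{\sigma+\sigma^{-1}}2.\tag{3.5}$$

This matrix is positive definite because $\kappa\gamma<1$. So we have a strict staircase that gains the factor $\sigma^{-2}$ in each sweep. Letting $\sigma$ decrease to $\sigma(\gamma)$ gives all the upper bounds.

By Theorem 3.3, it remains to prove $R_2\ge\sigma(\gamma)^2$. We may assume $\gamma>0$, and we now write $\sigma=\sigma(\gamma)$. Choose $j$ with $\gamma_j=\gamma$. The leading singular vectors provide nonzero $x_1,x_2$ with

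$$A_{12}x_2=\gamma A_{11}x_1,\qquad A_{21}x_1=\gamma A_{22}x_2.\tag{3.6}$$

Write $\operatorname{diag}(d)=\operatorname{diag}(W_1,W_2)$, and put

$$\alpha(d)=x_1^TW_1A_{11}x_1,\qquad\beta(d)=x_2^TW_2A_{22}x_2.$$

By (3.6), the Gram matrix of $(x_1,0)$ and $(0,x_2)$ with respect to $H(d)$ is

$$\begin{pmatrix}\alpha&\gamma(\alpha+\beta)/2\\ \gamma(\alpha+\beta)/2&\beta\end{pmatrix}.$$

Hence $H(d)\succeq0$ implies $\alpha,\beta\ge0$ and $\gamma^2(\alpha+\beta)^2\le4\alpha\beta$. This gives

$$\alpha\le\sigma^{-2}\beta,\qquad\beta\le\sigma^{-2}\alpha.$$

Take any staircase along $\pi_2$, and let $\beta_0>0$ be the initial value of $\beta$. The first $j$ visits leave $\beta$ unchanged, so afterwards $\alpha\le\sigma^{-2}\beta_0$. The next $2(n-j)$ visits leave $\alpha$ unchanged, so afterwards $\beta\le\sigma^{-4}\beta_0$. The last $j$ visits again leave $\beta$ unchanged. Thus $H_{2n}\succeq tH_0$ forces $t\le\sigma^{-4}$, and Theorem 3.2 gives $R_2\ge\sigma^2$. ∎

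**Remark 3.3.** The staircase in this proof is explicit, so no semidefinite program has to be solved. If $\varkappa$ is the spectral condition number of any symmetric diagonal scaling of $A$, Wielandt's inequality gives $\gamma\le(\varkappa-1)/(\varkappa+1)$. Hence $\sigma(\gamma)\le(\sqrt\varkappa-1)/(\sqrt\varkappa+1)$, and Theorem 4.1 shows that $\sigma(\gamma)$ can be much further from $1$.

The expression $(1-\sin\theta)/(1+\sin\theta)$ is known as the optimized factor of certain projection methods for two subspaces [25, 26]. Theorem 3.4 obtains it for $n$ constraints and all methods, with no loss depending on $n$. The maximum over partitions was suggested by Arveson's formula for the distance to the triangular matrices [27], although the proof does not use that formula.

Finally, write $A=D-B$, where $D$ is the diagonal part of $A$. Recall that $A$ is an $H_+$-matrix if and only if $D$ has positive diagonal entries and $\rho(D^{-1}|B|)<1$.

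**Theorem 3.5.** *Let $A$ be an $H_+$-matrix and $\rho=\rho(D^{-1}|B|)$. Then $A$ is diagonally stable, $R_1\le\sigma(\rho)$ and $R_2\le\sigma(\rho)^2$. For each $\rho$, the last bound is attained by some $H_+$-matrix.*

*Proof.* Fix $r\in(\rho,1)$, and put $T=D^{-1}|B|$ and $\sigma=\sigma(r)$. The positive vectors $g=(rI-T)^{-1}\mathbf 1$ and $h=(rI-T^T)^{-1}\mathbf 1$ satisfy $Tg\le rg$ and $T^Th\le rh$. Let $S=\operatorname{diag}(\sqrt{h_i/g_i})$ and $C=SD^{-1}BS^{-1}$. The Schur test with the vector $(\sqrt{g_ih_i})$ gives $\|C\|_2\le r$.

Let $\operatorname{diag}(d)=WS^2D^{-1}$, where $W$ is diagonal with entries in $\{1,\sigma^{-2}\}$. For $\tilde x=Sx$ we have

$$x^TH(d)x=\tilde x^TW(I-C)\tilde x\ge\tilde x^TW\tilde x-r\|W\tilde x\|\|\tilde x\|.$$

Taking $W=I$ proves the well-known diagonal stability of $A$. In general $(W-I)(W-\sigma^{-2}I)=0$, and so

$$(1+\sigma^{-2})\,\tilde x^TW\tilde x=\|W\tilde x\|^2+\sigma^{-2}\|\tilde x\|^2\ge2\sigma^{-1}\|W\tilde x\|\|\tilde x\|.$$

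Since $r=2\sigma/(1+\sigma^2)$, it follows that $H(d)\succeq0$. Each sweep can therefore multiply all weights by $\sigma^{-2}$. Now let $r$ decrease to $\rho$. By Theorem 3.4, equality holds for $A=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}$. ∎

## 4. Examples

The following examples are treated analytically. The first shows that the backward sweep may be worthless, and the second that it may be decisive.

**Example 4.1.** Let $A$ be symmetric positive definite and in red–black order, so that $A_{11}$ and $A_{22}$ are diagonal for some partition. For this partition, $\gamma_j$ is the spectral radius $\rho$ of the Jacobi matrix.

Fix $\sigma\in(\sigma(\rho),1)$. Start with red weights $\sigma^2$ and black weights $1$, and multiply each weight by $\sigma^{-4}$ when it is visited. At every stage, each ratio of a red weight to a black weight is $\sigma^{\pm2}$. Thus $H(d)$ is diagonally congruent to (3.5) and is positive definite. Therefore $R_1\le\sigma(\rho)^2$, and Theorem 3.4 gives

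$$R_1=R_2=\frac{1-\sqrt{1-\rho^2}}{1+\sqrt{1-\rho^2}}.$$

This is Young's optimal SOR factor for the linear system [10]. It is thus also the optimum over all sweep methods for (2.1), and the backward sweep does not improve it.

**Example 4.2.** Let $p\ge3$, and let $P$ be the cyclic shift of order $p$, with $Pe_i=e_{i+1}$ and $Pe_p=e_1$. Consider the $H_+$-matrix

$$A=\operatorname{diag}\big(I-\tfrac12P,\ I-\tfrac12P^T\big).$$

Apply projected Gauss–Seidel steps $y_i\leftarrow J_i(y_i-(Ay+q)_i,1)$ to the first block during the forward sweep, and to the second block during the backward sweep. Since $J_i(\cdot,1)$ is nonexpansive, each new error is at most half of the one computed before it in the same block. Hence $R_2\le2^{-p}$.

Now take a staircase along $\pi_1$ with $H_n\succeq tH_0$ and $t>0$. Let $d_i$ and $d_i'$, $i=1,\dots,p$, be its initial and final weights in the second block. Then $d_i'\ge td_i$. The $2\times2$ principal minors, taken just after each visit, give

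$$d_i'\le16d_{i+1}\quad(i<p),\qquad d_p'\le16d_1'.$$

Multiplying these inequalities yields $t^{p-1}\le16^p$. Therefore

$$R_1\ge4^{-p/(p-1)}\ge\tfrac18,\qquad R_2\le2^{-p}.$$

Reversing the numbering leaves $A$ unchanged, so backward sweeps alone are no better than forward sweeps. Thus the inequality $R_1^2\le R_2$ fails by an arbitrary margin without symmetry.

**Example 4.3.** Let $p=2^L$ with $L\ge2$, and $n=p^2$. Let $\Delta$ be the five-point matrix on a $p\times p$ grid with zero boundary values, so that $x^T\Delta x=\sum(x_i-x_j)^2$, summed over all edges including those to the boundary. Let $A$ be any symmetric matrix with $c_1\Delta\preceq A\preceq c_2\Delta$, where $c_1>0$. No sign condition on $A$ is imposed.

**Theorem 4.1.** *In Example 4.3 there are constants $c,C>0$, depending only on $c_2/c_1$, with the following properties.*

*(a) For every numbering of the nodes, $1-R_1\le1-R_2\le Cn^{-1/4}$. For the row-by-row numbering, $1-R_1\ge cn^{-1/4}$.*

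*(b) There is a sequence $\pi$ of fewer than $8n$ visits, independent of $A$, with $E(\pi,\mathbf 1)\le1-c(\log n)^{-5/2}$.*

*Proof.* The operator norms induced by $A$ and by $\Delta$ differ by at most the factor $\sqrt{c_2/c_1}$, so it suffices to estimate the latter.

(a) Let $Q_j$ set all but the first $j$ entries of a vector to zero. Then $\|Q_j\|_A^2=(1-\gamma_j^2)^{-1}$. By Theorem 3.4, both $1-R_1$ and $1-R_2$ lie within a factor $2$ of $1/\max_j\|Q_j\|_A$.

Let $x$ equal $1$ on the central square of side $p/2$ and decrease linearly to the boundary, so that $x^T\Delta x=O(1)$. In any numbering, there is a $j$ for which the first $j$ nodes contain exactly half of this square. Every bisection of a square grid of side $p/2$ cuts at least $p/2$ edges. Hence $\|Q_jx\|_\Delta^2\ge p/2$, which gives the first assertion.

In the row-by-row numbering, the edges joining the first $j$ nodes to the remaining nodes consist of at most one vertical edge per column and at most one horizontal edge. Also, for any $x$, the value $x_i^2$ is at most $p$ times the sum of the squared differences along the column of $i$. Hence $\|Q_j\|_\Delta^2\le1+2p$, which gives the second assertion.

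(b) Suppose that $0=\psi^{(0)}\le\dots\le\psi^{(N)}=\mathbf 1$, that consecutive vectors differ in one entry, and that $\|\operatorname{diag}(\psi^{(k)})\|_A\le b$ for all $k$. Then $d^{(k)}=\mathbf 1+\psi^{(k)}/b$ is a staircase, because

$$x^TH(d^{(k)})x\ge\|x\|_A^2-b^{-1}\|\operatorname{diag}(\psi^{(k)})x\|_A\|x\|_A\ge0.$$

Thus $E(\pi,\mathbf 1)\le(1+1/b)^{-1/2}$ for the corresponding sequence $\pi$. We construct such vectors with $N<8n$ and $b=O(L^{5/2})$.

*Construction.* Number the grid lines $0,\dots,p-1$, and put $r=\lceil\log_2L\rceil$ and $h_l=2^{L-l}$. For $1\le l<L$, divide the line at the points $jh_l-\frac12$ with $j$ odd. In the indicator functions of the resulting intervals, replace each jump by a linear ramp of half-width $2^{-r}h_l$. The tensor products of these functions form the partition of unity of level $l$. Level $L$ consists of the indicator functions of the single nodes.

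A function of level $l$ is supported in a square of side $O(h_l)$. Any sum of distinct functions of level $l$ takes values in $[0,1]$ and changes by $O(L/h_l)$ between neighboring nodes.

Number the functions of each level, and list lexicographically the nonzero products $\chi_1\cdots\chi_L$ having one factor from each level. Each product is supported at one node, and these nodes form $\pi$. Let $\psi^{(k)}$ be the sum of the first $k$ products. The sum of all products is $\mathbf 1$.

*Length.* Let $F_l$ be the set of grid coordinates lying strictly inside a ramp of level $l$. For a coordinate chosen uniformly at random,

$$N=n\Big(\mathbb E\prod_{l<L}(1+1_{F_l})\Big)^2.$$

If $l+r>L$, then $F_l$ is empty. Otherwise a coordinate lies in $F_l$ exactly when its binary digits $l,\dots,l+r$, counted from the most significant, read $10\cdots0$ or $01\cdots1$.

The sums modulo $2$ of consecutive digits are independent fair bits, and $F_l$ says that bits $l,\dots,l+r-1$ of this sequence read $10\cdots0$. Any family of these events is therefore incompatible if two of their windows overlap, and independent otherwise. Expanding the product bounds the expectation by $(1+2^{-r})^L\le e$. Hence $N\le e^2n<8n$.

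*Norms.* If $\chi_1\cdots\chi_L$ is the $(k+1)$st product, then $\psi^{(k)}=\sum_{l=1}^L\varphi_l$, where

$$\varphi_l=\chi_1\cdots\chi_{l-1}\cdot(\text{the sum of the functions of level }l\text{ preceding }\chi_l).$$

The function $\varphi_l$ takes values in $[0,1]$, vanishes outside a square of side $O(h_l)$, and changes by $\sum_{j\le l}O(L/h_j)=O(L/h_l)$ between neighbors. The product rule on each edge gives

$$\|\operatorname{diag}(\varphi_l)x\|_\Delta\le\|x\|_\Delta+O(L)\|x\|_\infty.$$

By the sine expansion of $\Delta$,

$$(\Delta^{-1})_{ii}=O\Big(\sum_{1\le j,j'\le p}\frac1{j^2+j'^2}\Big)=O(L),$$

and so $\|x\|_\infty\le O(L^{1/2})\|x\|_\Delta$. Summing over $l$ gives $b=O(L^{5/2})$. ∎

Thus repeated sweeps in the best fixed numbering need $\Theta(n^{5/4})$ visits per digit, while the recursive order needs $O(n\log^{5/2}n)$. Partitions of unity and the logarithmic bound on $\|x\|_\infty$ are standard in domain decomposition, where they give polylogarithmic rates for scalar obstacle problems in the plane [28]. Part (b) applies to arbitrary cones and monotone nonlinearities, but it bounds the number of visits and not the arithmetic work.

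## 5. Conclusions

For every diagonally stable matrix and every prescribed order of visits, the best worst-case error of deterministic methods for the block problem (2.1) is determined by the growth of a staircase of diagonal Lyapunov scalings. Algorithm 2.1 comes arbitrarily close to this error. For symmetric matrices, the best two-step factor depends on a single angle, and reversing the sweep is never better than repeating it. For nonsymmetric $H_+$-matrices, the gain from reversal can be unbounded. The corresponding questions for randomized methods and for adaptively chosen orders remain open.

## References

[1] R. W. Cottle, J. S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[2] F. Facchinei and J. S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[3] C. W. Cryer, The solution of a quadratic programming problem using systematic overrelaxation, SIAM J. Control, 9 (1971), pp. 385–392.

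[4] Z. Z. Bai, Modulus-based matrix splitting iteration methods for linear complementarity problems, Numer. Linear Algebra Appl., 17 (2010), pp. 917–933.

[5] L. L. Zhang, Two-step modulus-based matrix splitting iteration method for linear complementarity problems, Numer. Algorithms, 57 (2011), pp. 83–99.

[6] Z. C. Xia and C. L. Li, Modulus-based matrix splitting iteration methods for a class of nonlinear complementarity problem, Appl. Math. Comput., 271 (2015), pp. 34–42.

[7] S. L. Xie, H. R. Xu and J. P. Zeng, Two-step modulus-based matrix splitting iteration method for a class of nonlinear complementarity problems, Linear Algebra Appl., 494 (2016), pp. 1–10.

[8] R. Li, Y. Wang and J. F. Yin, On the convergence of two-step modulus-based matrix splitting iteration methods for a restricted class of nonlinear complementarity problems with $H_+$-matrices, Numer. Math. Theor. Meth. Appl., 11 (2018), pp. 128–139.

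[9] B. Kumar, A. K. S. Sengar and Deepmala, Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review, arXiv:2611.23948.

[10] D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, 1971.

[11] J. Xu and L. Zikatanov, The method of alternating projections and the method of subspace corrections in Hilbert space, J. Amer. Math. Soc., 15 (2002), pp. 573–597.

[12] A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization, preprint, arXiv:2612.49630.

[13] X. Li, D. Sun and K. C. Toh, A block symmetric Gauss–Seidel decomposition theorem for convex composite quadratic programming and its applications, Math. Program., 175 (2019), pp. 395–418.

[14] C. Y. Lin, C. Song and J. Diakonikolas, Accelerated cyclic coordinate dual averaging with extrapolation for composite convex optimization, arXiv:2303.16279.

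[15] P. Xiao, Z. Xiao and R. Sun, Understanding limitation of two symmetrized orders by worst-case complexity, arXiv:1910.04366.

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[17] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, Advances in Neural Information Processing Systems, 29 (2016).

[18] Y. Drori, The exact information-based complexity of smooth convex minimization, J. Complexity, 39 (2017), pp. 1–16.

[19] J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. 39th International Conference on Machine Learning, 2022.

[20] G. P. Barker, A. Berman and R. J. Plemmons, Positive diagonal solutions to the Lyapunov equations, Linear Multilinear Algebra, 5 (1978), pp. 249–256.

[21] B. He, M. Tao and X. Yuan, Alternating direction method with Gaussian back substitution for separable convex programming, SIAM J. Optim., 22 (2012), pp. 313–340.

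[22] L. Vandenberghe and S. Boyd, Semidefinite programming, SIAM Rev., 38 (1996), pp. 49–95.

[23] Y. Drori and M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, Math. Program., 145 (2014), pp. 451–482.

[24] A. Megretski and S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, J. Math. Systems Estim. Control, 3 (1993), pp. 301–319.

[25] M. Fält and P. Giselsson, Optimal convergence rates for generalized alternating projections, Proc. 56th IEEE Conference on Decision and Control, 2017.

[26] F. J. Aragón Artacho and R. Campoy, Optimal rates of linear convergence of the averaged alternating modified reflections method for two subspaces, arXiv:1711.06521.

[27] W. Arveson, Interpolation problems in nest algebras, J. Funct. Anal., 20 (1975), pp. 208–233.

[28] X. C. Tai, Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities, Numer. Math., 93 (2003), pp. 755–786.
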